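\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{{\rm E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\byd}{\stackrel{\rm d}{\rightarrow}}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\sect}[1]{\begin{center}{\sc #1}\end{center}}
\newcommand{\subs}[1]{\begin{center}{\it #1}\end{center}}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1.}}
\newcommand{\prf}{\smallskip\noindent{\it Proof.} }

\begin{document}

\begin{center}
{\large\bf OPTIMAL ESTIMATION OF A SEMI-LINEAR DRIFT FROM A DISCRETE
SAMPLE WHEN THE NOISE IS AN UNKNOWN MARTINGALE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\small The scalar equation $\dd\xi=-af(\xi)\dd t+\dd\eta$, with a known
Lipschitz function $f$ and an unknown square integrable martingale $\eta$,
is observed at times $0,\Delta,\ldots,n\Delta$. For every $\Delta$, the
values of $a$ compatible with the law of the sample are described, boundary
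cases apart. For $\Delta\to0$ at an arbitrary rate, the asymptotic power
envelope of tests is found under moment, nondegeneracy and negligibility
conditions. Near a nondegenerate ergodic diffusion with smooth non-affine
$f$ and $a\ne0$, the accuracy of continuous observation is shown to be
attainable if and only if $n\Delta^3\to0$. A locally minimax estimator is
constructed when $n\Delta^3$ has a finite limit. For periodic coefficients,
nondegenerate inflection points of $f$ and $n\Delta^3\to\infty$, three
regimes are found, with optimal rates $\Delta$, $n^{-1/3}$ and
$\Delta^{3/2}$.}
\end{quote}

\sect{1. Introduction}

\subs{Continuous time}

Let a scalar process $\xi$ satisfy the equation
\begin{equation}\label{model}
 \dd\xi(t)=-af(\xi(t))\dd t+\dd\eta(t),\qquad \eta(0)=0,
\end{equation}
where $f$ is a known Lipschitz function and the number $a$ is to be
estimated. By a {\it solution} we mean an adapted c\`adl\`ag process $\xi$,
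on any filtered probability space, for which the {\it noise} $\eta$ is a
square integrable martingale. Solutions need not be Markov or stationary.

Ivanenko [1] studied the estimators
$-\int_0^Th\,\dd\xi\big/\int_0^Thf(\xi)\dd t$ and minimized, over the weights
$h$, the functional that plays the role of their variance. If
$\dd\langle\eta\rangle=\sigma^2(\xi)\dd t$, the best weight is
$h=f/\sigma^2$, and the corresponding variance is
$\bigl(\int_0^T(f/\sigma)^2(\xi)\dd t\bigr)^{-1}$.

\subs{Discrete time}

Suppose that only $X_k=\xi(k\Delta)$, $k=0,\ldots,n$, are observed, and put
$T=n\Delta$. The trapezoidal rule turns the above estimators into
\begin{equation}\label{estim}
 \check a_n(h)=-\frac{\sum h(X_k)(X_{k+1}-X_k)}{\Delta\sum h(X_k)\hat f_k},
 \qquad \hat f_k=\frac{f(X_k)+f(X_{k+1})}2 .
\end{equation}
Here and below, sums without limits are over $k=0,\ldots,n-1$. For
non-affine $f$ the sample does not follow the discrete model of [1]. Indeed,
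the conditional mean of $X_{k+1}$ depends on whether the noise arrives early
or late between two observations, and this is not observed.

For ergodic diffusions, efficient estimation from a discrete sample was
obtained under the condition $n\Delta^2\to0$ in [2], under $n\Delta^3\to0$
in [3], and under $n\Delta^p\to0$ with arbitrary $p$ in [4]; see also [5].
The coefficients of a reflected scalar diffusion can even be estimated
nonparametrically for fixed $\Delta$ [6]. These results use the Markov
property. For more general driving processes, sufficient conditions for the
convergence of least squares estimators were given in [7]. We know of no
earlier result showing that a condition on the step is necessary, in model
(\ref{model}), for all estimators.

Our aim is to find how much information about $a$ the sample contains.
Theorem 1 reduces identification to a backward equation. Theorem 2 gives the
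quantity that replaces Fisher information, for any Lipschitz $f$ and without
ergodicity. In Section 3 we evaluate it near an ergodic diffusion with smooth
$f$. The optimal weight there is $f/\sigma^2$ shrunk towards zero by a
multiple of $|f''|$. Section 4 treats periodic coefficients and sparser
samples. There, different values of $a$ can generate exactly the same law of
the sample, however small $\Delta$ is.

Several tools come from other problems. The dependence of a backward equation
on the flow of information is studied in utility theory [8]. The extremal
problem (\ref{omega}) is that of Bayesian persuasion [9]. Perturbing
conditional laws is the usual route to efficiency bounds [10]. The risk and
the method of a least favourable pair go back to [11], see also [12], and
thresholded weights were found for approximately linear regression in [13].

We write $\nu(g)=\int g\,\dd\nu$. The mean and the quantile function of a
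law $\nu$ are $m(\nu)$ and $q_\nu$, and
$$
 d(\nu,\nu')=\int_0^1|q_\nu-q_{\nu'}|
 =\sup\{\nu(g)-\nu'(g):\ g\ \hbox{is 1-Lipschitz}\}.
$$
The norm of $L^p$ is $\|\cdot\|_p$, and $\Phi$ is the standard normal
distribution function. All values of $a$ lie in a fixed bounded set, $L$ is a
common Lipschitz constant of the functions $af$, and $\gamma=e^{L\Delta}-1$.
Positive constants $c,C$ may change from line to line.

\sect{2. The main results}

\subs{Fixed step}

Let ${\cal R}_a(x)$ be the set of laws of $\xi(\Delta)$ over all solutions
with $\xi(0)=x$. It is convex, since one of two solutions may be chosen at
random at time 0. For a law $\nu$ with finite variance, let $I_a(\nu)$ be the
closure of $\{x:\nu\in{\cal R}_a(x)\}$.

Take the Wiener space over $[0,\Delta]$ with its flow $({\rm G}(t))$. For
every $Y\in L^2$ the backward equation
\begin{equation}\label{back}
 \zeta(t)=\E\Bigl(Y+a\int_t^\Delta f(\zeta(s))\dd s\Bigm|{\rm G}(t)\Bigr)
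\end{equation}
has a unique square integrable solution [14]. It solves (\ref{model}) with
continuous noise. Denote its nonrandom initial value by ${\cal E}_a(Y)$. For
two terminal values and $p\ge1$, Gronwall's lemma gives
\begin{equation}\label{gron}
 \|\zeta(t)-\zeta'(t)\|_p\le e^{L(\Delta-t)}\|Y-Y'\|_p ,
\end{equation}
and therefore
\begin{equation}\label{stab}
 |{\cal E}_a(Y)-{\cal E}_a(Y')-\E(Y-Y')|\le\gamma\E|Y-Y'| .
\end{equation}
Any solution of (\ref{model}) with nonrandom initial value satisfies
(\ref{back}) in its own flow, with $Y=\xi(\Delta)$. Taking $Y'=\E Y$ in
(\ref{gron}), we get
\begin{equation}\label{noise}
 \|\eta(\Delta)\|_p\le 2e^{L\Delta}\|Y-\E Y\|_p .
\end{equation}
If $\bar x$ is the noiseless solution with the same initial value, then
Gronwall's lemma also gives
\begin{equation}\label{forw}
 \|\xi(t)-\bar x(t)-\eta(t)\|_p\le\gamma\|\eta(\Delta)\|_p,\qquad t\le\Delta .
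\end{equation}

\stm{Lemma 1} {\it The set $\{{\cal E}_a(Y):Y\sim\nu\}$ is a bounded
interval, and its closure is $I_a(\nu)$. If $e(\nu)$ denotes the left end
point of $I_a(\nu)$, or the right one, then
\begin{equation}\label{ends}
 |e(\nu')-e(\nu)-m(\nu')+m(\nu)|\le\gamma\,d(\nu,\nu').
\end{equation}
The length of $I_a(\nu)$ is at most $2\gamma$ times the standard deviation of
$\nu$.}

\prf On an atomless space every $Y\sim\nu$ has the form $q_\nu(U)$ with $U$
uniform on $[0,1]$. Identify the Wiener space, as a measure space, with
$[0,1]$. Put $U_s(\omega)=sU(\omega/s)$ for $\omega<s$ and
$U_s(\omega)=\omega$ otherwise. These uniform variables form a path,
continuous in probability, from the identity to $U$. Hence $\{Y:Y\sim\nu\}$
is connected in $L^1$, and by (\ref{stab}) its image is an interval.

This interval is contained in $I_a(\nu)$. Conversely, let $\xi$ be any
solution with $\xi(0)=x$ and $\xi(\Delta)\sim\nu$, and put $s_j=j\Delta/N$.
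Using conditional quantiles, construct on the Wiener space a copy $(y_j)$ of
$(\xi(s_j))$ in which $y_{j+1}$ is a function of $y_0,\ldots,y_j$ and of the
Wiener increment over $[s_j,s_{j+1}]$. Then
$$
 \E(y_{j+1}|{\rm G}(s_j))=y_j-\frac{a\Delta}Nf(y_j)+r_j,
$$
$$
 \sum_j\E|r_j|\le L\sum_j\int_{s_j}^{s_{j+1}}\E|\xi(s)-\xi(s_j)|\dd s
 \le CN^{-1/2}.
$$
The last bound uses orthogonality of the increments of $\eta$. By
(\ref{gron}) and (\ref{noise}), $C$ depends on the solution only through
$\nu$. So the same relations hold for $\zeta(s_j)$, where $\zeta$ solves
(\ref{back}) with $Y=y_N$. Subtracting and iterating backwards, we obtain
$$
 |x-{\cal E}_a(y_N)|\le 2C(1-L\Delta/N)^{-N}N^{-1/2}\to0 .
$$

Thus the end points of $I_a(\nu)$ are the infimum and the supremum of
${\cal E}_a(q_\nu(U))$ over $U$. Apply (\ref{stab}) to $q_\nu(U)$ and
$q_{\nu'}(U)$. With $\nu'$ concentrated at $m(\nu)$ this bounds the length,
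and with general $\nu'$ it gives (\ref{ends}).

\medskip
For a law $P$ of a finite or infinite sequence $(X_k)$, let $\nu_k$ be the
conditional law of $X_{k+1}$ given $X_0,\ldots,X_k$, and let $v_k$ be its
variance.

\stm{Theorem 1} {\it Let $\E v_k<\infty$ for all $k$.

{\rm(a)} If $P$ is the law of the sample from a solution with parameter $a$,
then $X_k\in I_a(\nu_k)$ a.s.\ for all $k$.

{\rm(b)} If, for all $k$, $X_k$ is a.s.\ an interior point of $I_a(\nu_k)$,
then $P$ is the law of the sample from a solution with parameter $a$ and
continuous noise.}

\prf Given $X_0,\ldots,X_k$, the process $\xi(k\Delta+\cdot)$ is almost
surely a solution in its own flow. Hence $\nu_k\in{\cal R}_a(X_k)$, which
proves (a).

The triples $(x,\nu,Y)$ with $Y\sim\nu$ and ${\cal E}_a(Y)=x$ form a closed
subset of a Polish space. By Lemma 1, such a $Y$ exists whenever $x$ is
interior to $I_a(\nu)$. By the Jankov--von Neumann theorem it can be chosen
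as a universally measurable function of $(x,\nu)$. Take $X_0$ with the
prescribed law and an independent Wiener process. Define $X_{k+1}$ by
evaluating the functional chosen for $(X_k,\nu_k)$ on the Wiener increments
over $[k\Delta,(k+1)\Delta]$. This sequence has law $P$. On that interval,
the backward equation with terminal value $X_{k+1}$ has initial value $X_k$.
So the pieces join into a continuous solution, whose noise is square
integrable by (\ref{noise}).

\stm{Remark} For convex or concave $f$ the interval is explicit (cf.\ [8]).
Let $\varphi_t(y)$ be the value at time $t$ of the noiseless solution that
equals $y$ at time $\Delta$. Then the end points of $I_a(\nu)$ are
$\varphi_0(m(\nu))$ and $\nu(\varphi_0)$. Indeed, Jensen's inequality and the
comparison theorem, applied to $\E\zeta(t)$ and to
$\E(\varphi_t(Y)|{\rm G}(t))$, place ${\cal E}_a(Y)$ between these numbers.
They are approached when $Y$ is generated on a short final or a short initial
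part of $[0,\Delta]$.

\subs{Vanishing step}

From now on $\Delta=\Delta_n\to0$. Let ${\cal H}_n(a,K)$ be the set of laws
of $(X_0,\ldots,X_n)$ generated by the solutions with parameter $a$ that
satisfy
$$
 \E\bigl(|\eta((k+1)\Delta)-\eta(k\Delta)|^p\bigm|{\rm F}(k\Delta)\bigr)
 \le K\Delta,\qquad p=2,6,
$$
where $({\rm F}(t))$ is the flow of the solution. This allows stochastic
volatility and jumps.

Fix a bounded sequence $(a_n)$ and arbitrary laws $P_n$ of the sample. Let
$\nu_k,v_k$ refer to $P_n$, and let $D_k$ be $X_k$ minus the nearest point of
$I_{a_n}(\nu_k)$. Put
$$
 w_k=D_k/v_k,\qquad J_n=\sum D_k^2/v_k ,
$$
and introduce the conditions

\noindent{\bf C1.} $v_k\ge c\Delta$, and the central moments of $\nu_k$ of
orders 2 and 6 are at most $C\Delta$.

\noindent{\bf C2.} $\max_k|w_k|\to0$ in $P_n$-probability.

\noindent We use versions of $\nu_k$ that satisfy {\bf C1} for every history.

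The next lemma shows that $D_k$ can be detected by an almost linear function
of the next observation.

\stm{Lemma 2} {\it Let $D$ be $x$ minus the nearest point of $I_a(\nu)$.
There is a function $g$, depending measurably on $(x,\nu)$, such that
$g(y)-y$ is $\gamma$-Lipschitz, $\nu(g)=0$, and
$$
 D\,(\nu'(g)-D)\ge0\quad\hbox{for all }\nu'\in{\cal R}_a(x).
$$}

\prf The functions with the first two properties form a convex set
${\cal G}$, compact for locally uniform convergence. If $D=0$, any of them
will do. Let $D>0$ and let $e$ denote the right end point. For
$\nu'\in{\cal R}_a(x)$ we have $x\le e(\nu')$, so by (\ref{ends})
$$
 D\le e(\nu')-e(\nu)\le m(\nu')-m(\nu)+\gamma d(\nu,\nu')
 =\max_{g\in{\cal G}}\nu'(g).
$$
The expression $\nu'(g)$ is affine in each argument and continuous in $g$.
By the minimax theorem, one $g$ serves all $\nu'$. The case $D<0$ is
symmetric.

Solving (\ref{model}) with the same noise from $x'$ instead of $x$ changes
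$\xi(\Delta)$ by at most $e^{L\Delta}|x-x'|$. Hence the admissible triples
$(x,\nu,g)$ form a closed set with compact sections, and a measurable choice
exists.

\stm{Theorem 2} {\it Let {\bf C1} and {\bf C2} hold, and let $J\ge0$ be a
constant.

{\rm(a)} Suppose that $J_n\le J+o_P(1)$ under $P_n$. Then there are $K$ and
laws $Q_n\in{\cal H}_n(a_n,K)$, generated by continuous noises and contiguous
to $P_n$, such that for any events $A_n$
$$
 P_n(A_n)\le\Phi\bigl(\sqrt J+\Phi^{-1}(Q_n(A_n))\bigr)+o(1).
$$

{\rm(b)} Suppose that $J>0$ and $J_n\ge J-o_P(1)$ under $P_n$. Then for
$0<\alpha<1$ there are events $A_n$ such that, for every $K$,
$$
 \limsup_n\sup_{Q\in{\cal H}_n(a_n,K)}Q(A_n)\le\alpha,\qquad
 P_n(A_n)\to\Phi\bigl(\sqrt J+\Phi^{-1}(\alpha)\bigr).
$$}

\prf We use the following form of the martingale central limit theorem. Let
$M_n$ be a sum of martingale differences whose conditional fourth moments
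have sum $o_P(1)$, and let $\langle M\rangle_n\le J+o_P(1)$. Then, with an
independent standard normal $Z$,
\begin{equation}\label{clt}
 M_n+(J-\langle M\rangle_n)_+^{1/2}Z\byd N(0,J).
\end{equation}
(Split $Z$ into many small independent terms.) Choose $\varepsilon_n\to0$,
$\varepsilon_n\ge1/n$, so that $P_n(\max|w_k|>\varepsilon_n)\to0$.

(a) Let $\chi_k(y)$ be the function
$(y-m(\nu_k))1\{|y-m(\nu_k)|\le\varepsilon_n^{-1/2}\}$, centred under
$\nu_k$. For $|\lambda|\le4\varepsilon_n$ and large $n$,
$\nu_k^\lambda=(1+\lambda\chi_k)\nu_k$ is a probability law. By {\bf C1},
uniformly in $k$ and in the history,
$$
 m(\nu_k^\lambda)-m(\nu_k)=\lambda v_k(1+o(1)),\quad
 \nu_k(\chi_k^2)=v_k(1+o(1)),\quad d(\nu_k^\lambda,\nu_k)\le|\lambda|v_k .
$$
By Lemma 1 there is a uniform $U$ for which ${\cal E}_{a_n}(q_{\nu_k}(U))$
is within $v_k/n$ of $X_k-D_k$. By (\ref{stab}), replacing $\nu_k$ by
$\nu_k^\lambda$ moves this value, continuously in $\lambda$, by
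$\lambda v_k(1+o(1))$. So if $|w_k|\le\varepsilon_n$, then
$$
 {\cal E}_{a_n}\bigl(q_{\nu_k^{\lambda_k}}(U)\bigr)=X_k
 \quad\hbox{for some }\lambda_k=w_k(1+o(1))+O(1/n).
$$
Choose $U$ and $\lambda_k$ measurably and join the pieces as in Theorem 1.
From the first index with $|w_k|>\varepsilon_n$ on, use zero noise. By
(\ref{noise}) and {\bf C1}, the resulting law $Q_n$ belongs to
${\cal H}_n(a_n,K)$ for a fixed $K$.

Put $M_n=\sum\lambda_k\chi_k(X_{k+1})$, with $\lambda_k=0$ from that index
on. Under $P_n$ the conditional fourth moments have sum $o_P(1)$, and
$$
 \log\frac{\dd Q_n}{\dd P_n}=M_n-\frac12\langle M\rangle_n+o_P(1),\qquad
 \langle M\rangle_n=J_n+o_P(1).
$$
Append a conditionally normal observation with variance 1, whose mean is 0
under $P_n$ and $(J-\langle M\rangle_n)_+^{1/2}$ under $Q_n$. By (\ref{clt}),
the enlarged log-likelihood ratio tends in law to $N(-J/2,J)$. Le Cam's first
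lemma gives contiguity, and the Neyman--Pearson lemma gives the inequality.

(b) Replace $w_k$ by zero from the first index at which
$|w_k|>\varepsilon_n$ or $\sum_{i\le k}w_i^2v_i>J$. Then always
$\Delta\sum w_k^2\le C$, and $\sum w_k^2v_k\to J$ in $P_n$-probability. Take
$g_k$ from Lemma 2 for the pair $(X_k,\nu_k)$ and put
$$
 S_n=\sum w_k\bigl(D_k-g_k(X_{k+1})\bigr),\qquad
 V_n=\sum w_k^2g_k(X_{k+1})^2 .
$$
Since $\nu_k(g_k^2)=v_k(1+O(\gamma))$, under $P_n$ we have $S_n\byd N(J,J)$
and $V_n\to J$ in probability. If $\varepsilon_n'\to0$ slowly enough, the
events
$$
 A_n=\{S_n>-\sqrt J\,\Phi^{-1}(\alpha),\ |V_n-J|\le\varepsilon_n'\}
$$
have the required limiting probability under $P_n$.

Now take any $Q_n\in{\cal H}_n(a_n,K)$, with conditional laws
$\nu_k'\in{\cal R}_{a_n}(X_k)$. By Lemma 2, $S_n$ does not exceed its
martingale part $M_n$ under $Q_n$. By (\ref{forw}), the central moments of
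$\nu_k'$ of orders 2 and 4 are $O(\Delta)$. The intervals $I_{a_n}(\nu_k')$
and $I_{a_n}(\nu_k)$ have length $O(\Delta^{3/2})$ and contain $X_k$ and
$X_k-D_k$ respectively. Also
$d(\nu_k,\nu_k')\le|m(\nu_k)-m(\nu_k')|+C\sqrt\Delta$. Hence (\ref{ends})
yields
$$
 |\nu_k'(g_k)|\le C(|D_k|+\Delta^{3/2})\le C\Delta\quad\hbox{if }w_k\ne0 .
$$
The conditional fourth moments of the terms of $M_n$ have sum at most
$C\Delta\sum w_k^4\to0$. Together these bounds give
$V_n=\langle M\rangle_n+o_P(1)$ under $Q_n$.

Stop $M$ just before its characteristic exceeds $J+\varepsilon_n''$, where
$\varepsilon_n''\to0$ slowly, and apply (\ref{clt}). On $A_n$, up to an event
of vanishing probability, no stopping occurs and the added normal term is
$o_P(1)$. Therefore $\limsup Q_n(A_n)\le\alpha$. The sequence $(Q_n)$ was
arbitrary, so (b) follows.

\stm{Remark} If $J_n\to J>0$, the theorem gives the exact power envelope for
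testing $a=a_n$ against $P_n$. No relation between $n$ and $\Delta$ is
needed, because the errors of approximation in (\ref{stab}) and (\ref{ends})
are relative ones. The least favourable noises are adapted to the grid. Their
increments over whole steps satisfy the stated moment bounds, but no
pointwise bound on their volatility is claimed.

\sect{3. An illustration}

Let $\Delta\to0$ and $T\to\infty$. In the rest of the article $P_n$ is the
law of the sample from the diffusion
$$
 \dd\xi=-a_0f(\xi)\dd t+\sigma(\xi)\dd W,\qquad a_0\ne0,
$$
and the following conditions are in force.

\noindent{\bf D1.} $\sigma$ is Lipschitz and
$0<\inf\sigma\le\sup\sigma<\infty$.

\noindent{\bf D2.} $\xi$ is stationary and ergodic, and its invariant law
satisfies $\pi(f^8)<\infty$. If $f$ and $\sigma$ have a common period, this is
required of $\xi$ modulo the period.

The law $\pi$ has a positive continuous density. Let $\nu_x$ be the
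transition law over time $\Delta$. By (\ref{forw}) it satisfies {\bf C1}, and
for fixed $x$ its variance is $\sigma^2(x)\Delta(1+o(1))$.

Call a sequence $(a_n,Q_n)$ {\it local} if $a_n\to a_0$,
$Q_n\in{\cal H}_n(a_n,K)$ for some $K$, and $Q_n$ is contiguous to $P_n$. The
minimax risk at accuracy $\delta_n\to0$ is
$$
 R(\delta_n)=\inf_{(\tilde a_n)}\ \sup_{(a_n,Q_n)}\ \limsup_n\
 \max_\pm Q_n\{\pm(\tilde a_n-a_n)\ge\delta_n\},
$$
the infimum being over all estimators and the supremum over local sequences.
A risk of $1/2$ or more means that the accuracy $\delta_n$ is out of reach.
For $\delta_n=u/\sqrt T$, a centred normal error with the variance found in
[1] corresponds to the risk $\Phi(-u\sqrt{\pi(f^2/\sigma^2)})$.

If the hypotheses of Theorem 2(a) hold for both sequences $a_0\pm\delta_n$,
then
\begin{equation}\label{lower}
 R(\delta_n)\ge\Phi(-\sqrt J).
\end{equation}
Indeed, for one of the signs $P_n\{\pm(\tilde a_n-a_0)\ge0\}\ge1/2$
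infinitely often, and we apply the theorem with $a_n=a_0\mp\delta_n$.

To evaluate $J$, let ${\cal K}$ be the set of laws dominated by $N(0,1)$ in
the convex order. Put $\mu_0=\int_0^1N(0,s)\dd s$,
$F_x(z)=f(x+\sigma(x)\sqrt\Delta\,z)$, and
\begin{equation}\label{omega}
 \omega^\pm(x)=\sup_{\mu\in{\cal K}}\pm\bigl(\mu(F_x)-\mu_0(F_x)\bigr).
\end{equation}

\stm{Lemma 3} {\it Let $f$ be Lipschitz and $\delta=a-a_0$.

{\rm(i)} The distance from $x$ to $I_a(\nu_x)$ is at most
$|\delta|\Delta\{(1+C\Delta)|f(x)|+C\sqrt\Delta\}$.

{\rm(ii)} Suppose that $|f'(y)-b|\le\varepsilon(1+(y-x)^2/\Delta)$ for almost
all $y$, where $|b|\le\|f'\|_\infty$. Then the end points of the intervals
$$
 \Delta^{-1}(I_a(\nu_x)-x)\quad\hbox{and}\quad
 \delta f(x)+a\,[-\omega^-(x),\omega^+(x)]
$$
differ by at most
$C(\varepsilon\Delta+|\delta|\Delta+|\delta|\varepsilon\sqrt\Delta)$. Here $C$
depends on $x$ only through a bound for $|f(x)|$.

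{\rm(iii)} $\omega^\pm(x)\ge c\inf_\ell\int_{-1}^1|F_x(z)-\ell(z)|\dd z$,
where $\ell$ runs over affine functions.}

\prf Let $\xi$ be the diffusion started at $x$, and let $\zeta$ solve
(\ref{back}) with $Y=q_{\nu_x}(U)$.

(i) Gronwall's lemma gives
$$
 |{\cal E}_a(Y)-{\cal E}_{a_0}(Y)|
 \le e^{L\Delta}|\delta|\int_0^\Delta\E|f(\zeta(t))|\dd t .
$$
By (\ref{gron}) and (\ref{forw}),
$\E|\zeta(t)-x|\le C\sqrt\Delta+C\Delta|f(x)|$. It remains to recall that
$x\in I_{a_0}(\nu_x)$.

(ii) Put $Z(t)=\E(\Phi^{-1}(U)|{\rm G}(t))$. We have
\begin{equation}\label{coupl}
 \|\xi(t)-x-\sigma(x)W(t)\|_3\le C\Delta,\quad
 \|\zeta(t)-x-\sigma(x)\sqrt\Delta\,Z(t)\|_3\le C\Delta .
\end{equation}
The first is the usual estimate for one Euler step. The second follows at
$t=\Delta$ because the quantile coupling minimizes the $L^3$ distance, and
then for all $t$ by (\ref{back}).

Write $f(y)=f(x)+b(y-x)+\rho(y)$. By H\"older's inequality, replacing
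$\xi(t)$ and $\zeta(t)$ by their approximations (\ref{coupl}) changes
$\E\rho(\xi(t))$ and $\E\rho(\zeta(t))$ by $O(\varepsilon\Delta)$. Both
expectations are $O(\varepsilon\sqrt\Delta)$. The function
$r(t)=\E\zeta(t)-\E\xi(t)$ vanishes at $t=\Delta$, and
$$
 -r'=\delta f(x)+a\bigl(\E\rho(\zeta)-\E\rho(\xi)\bigr)
 +abr+\delta b(\E\xi-x)+\delta\E\rho(\xi).
$$
Hence $|r|\le C\Delta(|\delta|+\varepsilon\sqrt\Delta)$. Integrating, we find
that $\Delta^{-1}({\cal E}_a(Y)-x)$ equals
$\delta f(x)+a(\mu(F_x)-\mu_0(F_x))$ up to the stated error. Here
$\mu\in{\cal K}$ is the time average of the laws of $Z(t)$.

Such averages are $d$-dense in ${\cal K}$. Indeed, by Strassen's theorem any
$\mu\in{\cal K}$ is the law of a variable $Z'$ with $\E(Z''|Z')=Z'$ for some
standard normal $Z''$. Generate $Z'$ on a short initial part of $[0,\Delta]$,
generate $Z''$ given $Z'$ on a short final part, and put $U=\Phi(Z'')$. Now
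Lemma 1 gives (ii).

(iii) By duality, the infimum equals $\int\psi F_x\dd z$ for some $\psi$
supported in $[-1,1]$, orthogonal to affine functions, with $|\psi|\le1$. For
a small absolute constant $c$, the measures $\mu_0\pm c\psi\,\dd z$ are
centred probability laws. Their potentials $y\mapsto\int|z-y|\mu(\dd z)$
differ from that of $\mu_0$ only on $[-1,1]$, and by at most $4c$. On
$[-1,1]$ the potential of $\mu_0$ is strictly less than that of $N(0,1)$. So
both laws belong to ${\cal K}$ if $c$ is small.

\medskip
Suppose now that $f',f'',f'''$ are bounded. In Lemma 3(ii) we may take
\begin{equation}\label{eps}
 b=f'(x),\qquad \varepsilon=C(\sqrt\Delta\,|f''(x)|+\Delta).
\end{equation}
The variances of the laws in ${\cal K}$ fill $[0,1]$, and that of $\mu_0$ is
$1/2$. So Taylor's formula gives
\begin{equation}\label{beta}
 |a_0|\omega^\pm(x)=\beta(x)+O(\Delta^{3/2}),\qquad
 \beta(x)=\tfrac14\Delta|a_0f''(x)|\sigma^2(x).
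\end{equation}
The same function $\beta$ bounds the bias of estimator (\ref{estim}).

\stm{Lemma 4} {\it Let $f',f'',f'''$ be bounded. Let $h$, which may depend on
$n$, satisfy $hf\ge0$, and write $h_k=h(X_k)$. Suppose that under $P_n$ we have
$\sum|h_k|=O_P(\sum|h_kf(X_k)|)$ and, in probability,
$$
 \max|h_k|\to0,\quad \Delta^{1/4}\max|f(X_k)|\to0,\quad
 \Delta\sum h_k^2\sigma^2(X_k)\to J\in(0,\infty).
$$
Then for every local sequence, under $Q_n$,
$$
 (a_n-\check a_n(h))(1+o_P(1))\,\Delta\sum|h_kf(X_k)|=N_n+B_n,
$$
where $N_n\byd N(0,J)$ and
$$
 |B_n|\le(1+o(1))\,\Delta\sum|h_k|\bigl(\beta(X_k)+C\Delta^{3/2}\bigr)+o_P(1).
$$
The constant $C$ does not depend on the local sequence.}

\prf Put $Y_k=X_{k+1}-X_k+a_n\Delta\hat f_k$, so that
$(a_n-\check a_n)\Delta\sum h_k\hat f_k=\sum h_kY_k$. We may set the weights
to zero from a stopping time on, so that surely $\max|h_k|=o(1)$,
$\Delta\sum h_k^2\le C$, and $f(X_k)=o(\Delta^{-1/4})$ whenever $h_k\ne0$. By
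contiguity this changes nothing with probability tending to one.

Work under $Q_n$. Condition on $X_0,\ldots,X_k$, denote this expectation by
$\E_k$, and move the origin of time to $k\Delta$. Put $x=X_k$,
$Z=\xi-\bar x$ and $\theta(t)=\E_k\eta(t)^2$. Taylor's formula and Gronwall's
lemma give $\E_kZ(t)=O(\Delta^2)$, and (\ref{forw}) gives
$\E_kZ(t)^2=\theta(t)+O(\Delta^2)$. Hence, when $h_k\neq0$,
$$
 \bigl|\E_kf(\xi(t))-f(\bar x(t))-\tfrac12f''(x)\theta(t)\bigr|
 \le C\E_k|\eta(\Delta)|^3+o(\Delta^{3/2}),
$$
with $C$ independent of $K$.

Now $\E_kY_k$ is $a_n$ times the error of the trapezoidal rule for
$t\mapsto\E_kf(\xi(t))$. For $f(\bar x(t))$ this error is
$O(\Delta^3(1+f(x)^2))=o(\Delta^{5/2})$. For the increasing function $\theta$,
which starts at zero, its modulus is at most $\Delta\theta(\Delta)/2$. Also, by
(\ref{forw}),
$\|Y_k-\E_kY_k-\eta(\Delta)\|_p\le C\Delta\|\eta(\Delta)\|_p$. Consequently
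\begin{equation}\label{bias}
 |\E_kY_k|\le\Delta\bigl\{\tfrac14|a_nf''(X_k)|\,\E_kY_k^2
 +C\E_k|Y_k|^3+o(\Delta^{3/2})\bigr\}=O(\Delta^2).
\end{equation}

Put $B_n=\sum h_k\E_kY_k$ and $N_n=\sum h_kY_k-B_n$. Under both $P_n$ and
$Q_n$, the conditional moments of $Y_k$ of orders 2 to 6 are $O(\Delta)$ when
$h_k\ne0$. So each of the sums
$$
 \sum h_k^2Y_k^2,\qquad \Delta\sum|h_kf''(X_k)|Y_k^2,\qquad
 \Delta\sum|h_k||Y_k|^3
$$
differs, under either law, from its compensator under that law by $o_P(1)$.
By contiguity the two compensators differ by $o_P(1)$ under $Q_n$. Under
$P_n$, the conditional second moment of $Y_k$ is
$\sigma^2(X_k)\Delta(1+o(1))$ and the third absolute moment is
$O(\Delta^{3/2})$. With (\ref{bias}) this gives the bound for $B_n$. It also
gives $\langle N\rangle_n\to J$, and hence $N_n\byd N(0,J)$.

Finally, comparison with the compensator under $P_n$ shows that
$$
 \Delta\sum|h_k||X_{k+1}-X_k|\le C\Delta^{3/2}\sum|h_k|+o_P(1).
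$$
Since $\Delta\sum|h_k|\to\infty$ in probability, this is negligible relative
to $\Delta\sum|h_kf(X_k)|$. So $\hat f_k$ may be replaced by $f(X_k)$ in the
denominator.

\stm{Theorem 3} {\it Let {\bf D1}, {\bf D2} hold, let $f',f'',f'''$ be
bounded, and let $n\Delta^3\to\kappa^2$, $0\le\kappa\le\infty$. For $u>0$ put
\begin{equation}\label{weight}
 h_u=\sgn f\cdot\Bigl(\frac{u|f|}{\sigma^2}-\frac{\kappa|a_0f''|}4\Bigr)_+,
 \qquad J(u)=\pi(h_u^2\sigma^2),
\end{equation}
with $\infty\cdot0=0$. Then
$$
 R(u/\sqrt T)\ge\Phi\bigl(-\sqrt{J(u)}\bigr).
$$
If $\kappa<\infty$ and $J(u)>0$, equality holds, and it is attained by
$\check a_n(h_u)$.}

\prf Let $a_n=a_0\pm u/\sqrt T$, and let $D(x)$ be the distance from $x$ to
$I_{a_n}(\nu_x)$. Note that $\sqrt T\Delta\to\kappa$. We claim that
$$
 \limsup_n\sqrt T\,D(x)/\Delta\le|h_u(x)|\sigma^2(x).
$$
If $\kappa<\infty$ or $f''(x)\ne0$, this follows from Lemma 3(ii),
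(\ref{eps}) and (\ref{beta}). If $f''(x)=0$, it follows from Lemma 3(i). That
part of the lemma also gives the majorant $C(1+|f(x)|)$. By dominated
convergence, stationarity and the ergodic theorem, $J_n\le J(u)+o_P(1)$.

The variable $\sup_{t\le1}|f(\xi(t))|$ has a finite eighth moment, so
\begin{equation}\label{max}
 \max_k|f(X_k)|=o_P(T^{1/8}).
\end{equation}
Thus {\bf C2} holds, and (\ref{lower}) gives the lower bound.

For the upper bound apply Lemma 4 to $h=h_u/\sqrt T$. Its hypotheses follow
from the ergodic theorem, (\ref{max}) and $T=O(\Delta^{-2})$. The event
$\pm(\check a_n-a_n)\ge u/\sqrt T$ implies
$$
 \mp N_n\ge u\pi(|h_uf|)-\tfrac14\kappa\,\pi(|h_ua_0f''|\sigma^2)-o_P(1)
 =J(u)-o_P(1).
$$
As $N_n\byd N(0,J(u))$, the proof is complete.

\stm{Corollary 1} Let $f$ be non-affine, with $f',f'',f'''$ bounded, and let
$u>0$. Then $R(u/\sqrt T)=\Phi(-u\sqrt{\pi(f^2/\sigma^2)})$ if and only if
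$n\Delta^3\to0$. If $f''\ne0$ almost everywhere and $n\Delta^3$ is unbounded,
then $R(u/\sqrt T)\ge1/2$ for every $u$.

\prf Apply Theorem 3 along subsequences on which $n\Delta^3$ has a limit.
Since $ff''\ne0$ on some interval, $J(u)<u^2\pi(f^2/\sigma^2)$ whenever
$\kappa>0$. In the second assertion $\kappa=\infty$ gives $J(u)=0$.

\stm{Remark} For $\kappa=0$, (\ref{weight}) is proportional to the weight of
[1]. For $\kappa>0$ it discards the observations at which the curvature of
$f$ is large relative to $f$. As in [1], the weight uses $\sigma$. The
estimator depends on $a_0$ only through the desired relative accuracy
$u/|a_0|$.

The loss is caused by the nonrandom grid. Suppose that we also observe
$\xi(\tau_k)$, with $\tau_k$ uniform on $[k\Delta,(k+1)\Delta]$ and
independent of the process. Then $X_{k+1}-X_k+a\Delta f(\xi(\tau_k))$ has
conditional mean exactly zero for every noise. Random sampling was used to
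obtain exact moment conditions in [15].

\sect{4. An example}

Let $f$ and $\sigma$ have a common period, so that $\xi$ is a phase. Denote
the invariant density on the circle by $p$. The Poincar\'e inequality on the
circle gives exponential decay of correlations, whence for periodic $\psi$
\begin{equation}\label{var}
 {\rm Var}\Bigl(\Delta\sum\psi(X_k)\Bigr)\le CT\pi(\psi^2).
\end{equation}

\stm{Theorem 4} {\it In this setting let {\bf D1}, {\bf D2} hold, let
$f\in C^3$, and let $f'''\ne0$ at all zeros $x_1,\ldots,x_l$ of $f''$ in a
period. Suppose that $n\Delta^3\to\infty$.

{\rm(a)} If all $f(x_i)=0$, then
$c_0=\frac14|a_0|\inf_{f\ne0}\sigma^2|f''/f|$ is positive, and
$$
 R(u\Delta)\ge1/2\ \hbox{ for }0<u<c_0,\qquad R(u\Delta)=0\ \hbox{ for }u>c_0 .
$$

{\rm(b)} If some $f(x_i)\ne0$ and $n\Delta^{9/2}\to0$, then for $u>0$
$$
 R(un^{-1/3})=\Phi\bigl(-\sqrt{c_1u^3}\bigr),\qquad
 c_1=\frac8{3|a_0|}\sum_{i=1}^l
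 \frac{|f(x_i)|^3p(x_i)}{|f'''(x_i)|\sigma^4(x_i)} .
$$

{\rm(c)} If some $f(x_i)\ne0$ and $n\Delta^{9/2}\to\infty$, then
$R(u\Delta^{3/2})\ge1/2$ for small $u>0$ and $R(u\Delta^{3/2})=0$ for large
$u$.

All upper bounds are attained by estimators of the form (\ref{estim}). In the
two cases where $R(\delta_n)\ge1/2$ is asserted, more is true. For small
$\Delta$, every $a$ with $|a-a_0|\le\delta_n$ generates, with a suitable
continuous noise, exactly the same law of the infinite sequence $(X_k)$ as
the diffusion does.}

\prf Since $|f''|+|f'''|$ is bounded away from zero, Lemma 3(iii) and
Taylor's formula give
$$
 \omega^\pm(x)\ge c\Delta(|f''(x)|+\sqrt\Delta).
$$
In (\ref{omega}) take for $\mu$ the unit mass at zero or $N(0,1)$. The cubic
term of $F_x$ drops out by symmetry, so
$|a_0|\omega^\pm\ge\beta-o(\Delta^{3/2})$ uniformly in $x$. For
$\delta=O(\Delta)$ and the choice (\ref{eps}), the error in Lemma 3(ii) is
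$O(\Delta^{3/2}|f''(x)|+\Delta^2)$, which is uniformly $o(\omega^\pm(x))$.
Therefore $\Delta^{-1}(I_a(\nu_x)-x)$ contains the interval with centre
$\delta f(x)$ and radius
\begin{equation}\label{radius}
 (1-o(1))\max\{\beta(x),c\Delta^{3/2}\},
\end{equation}
uniformly in $x$. All accuracies in the theorem are $O(\Delta)$.

(a) Near each $x_i$ we have $|f|\le C|f''|$, so $c_0>0$. If
$|\delta|\le u\Delta$ with $u<c_0$, then for small $\Delta$ the number
$|\delta f(x)|$ is less than (\ref{radius}) for all $x$. So $x$ is interior
to $I_a(\nu_x)$. Theorem 1(b) gives equality of the laws, and (\ref{lower})
with $J=0$ gives $R\ge1/2$.

If $u>c_0$, choose a closed interval $A$ on which
$u|f|>|a_0f''|\sigma^2/4$, and take the periodic weight
$h=T^{-1/2}1_A\sgn f$. By Lemma 4 and (\ref{var}), an error of $u\Delta$
requires $|N_n|\ge c\sqrt T\Delta$, apart from an event of vanishing
probability. Since $\sqrt T\Delta\to\infty$, the risk is zero.

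(b) Put $\delta_n=un^{-1/3}$ and
$h=\sgn f\cdot(\delta_n|f|-\beta)_+/\sigma^2$. We have
$\delta_n=o(\Delta)$ and $\Delta^{3/2}=o(\delta_n)$. The support of $h$
consists of intervals, of length of order $\delta_n/\Delta$, around those
$x_i$ at which $f\ne0$. Linearizing $f''$ there and using
$\int(A-B|y|)_+^2\dd y=2A^3/(3B)$, we get
$$
 T\pi(h^2\sigma^2)\to c_1u^3,\qquad \delta_nT\pi(|h|)=O(1).
$$
The limit is the same if $\beta$ is multiplied by $1-o(1)$. By (\ref{var}),
the corresponding sums over the sample are equivalent in probability to their
means, because $T\delta_n/\Delta\to\infty$.

Hence (\ref{radius}) gives $J_n\le c_1u^3+o_P(1)$ for $a_n=a_0\pm\delta_n$.
Condition {\bf C2} holds by Lemma 3(i), and (\ref{lower}) is the required
lower bound. By Lemma 4, the event $\pm(\check a_n(h)-a_n)\ge\delta_n$ implies
$$
 \mp N_n\ge T\pi\bigl(|h|(\delta_n|f|-\beta)\bigr)-o_P(1)=c_1u^3-o_P(1),
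$$
where $N_n\byd N(0,c_1u^3)$. This is the upper bound.

(c) If $|\delta|\le u\Delta^{3/2}$ and $u$ is small, then $|\delta f|$ is
less than (\ref{radius}), and we argue as in (a). For the upper bound choose
$x_i$ with $f(x_i)\ne0$ and take the periodic weight
$$
 h(x)=(T\sqrt\Delta)^{-1/2}\,1\{|x-x_i|\le\sqrt\Delta\}\sgn f(x).
$$
On its support $\beta\le C\Delta^{3/2}$. For large $u$, by Lemma 4 and
(\ref{var}), an error of $u\Delta^{3/2}$ requires
$|N_n|\ge c(n\Delta^{9/2})^{1/2}\to\infty$, apart from an event of vanishing
probability.

\stm{Example 1} Let $\sigma$ be constant. For $f(x)=\sin x$, part (a)
applies with $c_0=|a_0|\sigma^2/4$. No length of the record then reduces the
relative uncertainty in $a$ below $(1-o(1))\sigma^2\Delta/4$. For
$f(x)=1-\cos x$ the optimal rate passes from $(n\Delta)^{-1/2}$ to $n^{-1/3}$
and then to $\Delta^{3/2}$ as $n$ grows relative to $1/\Delta$. In the last
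two regimes the optimal estimators use only observations near the two
inflection points.

\stm{Example 2} For the Lipschitz class of [1], the condition $n\Delta^2\to0$
cannot be relaxed beyond boundedness of $n\Delta^2$. Let $\sigma=1$ and let
$n\Delta^2$ be unbounded. Choose a subsequence $(n_j,\Delta_j)$ with
$n_j\Delta_j^2\to\infty$, and put
$$
 s_j=\max\{(n_j\Delta_j^2)^{-1/4},\Delta_j^{1/4}\},\quad
 N_j=\lceil\Delta_j^{-1/2}\rceil,\quad
 f(x)=\sum_{j\ge1}\frac{s_j}{N_j}\sin N_jx .
$$
Take the subsequence so sparse that $\sum_js_j<\infty$ and that both
$\Delta_j\sum_{i<j}N_i$ and $\sum_{i>j}s_i/N_i$ are $o(s_j\sqrt{\Delta_j})$.
Then $f$ is periodic and continuously differentiable.

For $\Delta=\Delta_j$ the $j$th term dominates in Lemma 3(iii), so
$\omega^\pm\ge cs_j\sqrt{\Delta_j}$ everywhere. For $|\delta|\le u/\sqrt T$,
both $\delta f$ and the error in Lemma 3(ii), with $b=0$ and
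$\varepsilon=\|f'\|_\infty$, are of smaller order. By Theorem 1(b), for large
$j$ the parameters $a_0\pm u/\sqrt T$ can generate the same law of the sample.
Thus $R(u/\sqrt T)\ge1/2$ for every $u$.

\sect{Bibliography}

{\small
\begin{enumerate}
\item Ivanenko D., {\it Asymptotically optimal estimator of the parameter of
semi-linear autoregression,} Theory of Stochastic Processes 12(28), no.~3--4
(2006).

\item Prakasa Rao B. L. S., {\it Asymptotic theory for non-linear least
squares estimator for diffusion processes,} Math. Operationsforsch. Statist.
Ser. Statist. 14 (1983), 195--209.

\item Florens-Zmirou D., {\it Approximate discrete-time schemes for
statistics of diffusion processes,} Statistics 20 (1989), 547--557.

\item Kessler M., {\it Estimation of an ergodic diffusion from discrete
observations,} Scand. J. Statist. 24 (1997), 211--229.

\item S{\o}rensen M., {\it Efficient estimation for ergodic diffusion
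processes sampled at high frequency,} arXiv:2401.04689 (2024).

\item Gobet E., Hoffmann M., Rei{\ss} M., {\it Nonparametric estimation of
scalar diffusions based on low frequency data,} Ann. Statist. 32 (2004),
2223--2253.

\item Masuda H., {\it Simple estimators for parametric Markovian trend of
ergodic processes based on sampled data,} J. Japan Statist. Soc. 35 (2005),
147--170.

\item Skiadas C., {\it Recursive utility and preferences for information,}
Economic Theory 12 (1998), 293--312.

\item Dworczak P., Martini G., {\it The simple economics of optimal
persuasion,} J. Political Economy 127 (2019), 1993--2048.

\item Wefelmeyer W., {\it Quasi-likelihood models and optimal inference,}
Ann. Statist. 24 (1996), 405--422.

\item Huber P. J., {\it Robust confidence limits,} Z. Wahrsch. Verw. Gebiete
10 (1968), 269--278.

\item Donoho D. L., {\it Statistical estimation and optimal recovery,} Ann.
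Statist. 22 (1994), 238--270.

\item Sacks J., Ylvisaker D., {\it Linear estimation for approximately linear
models,} Ann. Statist. 6 (1978), 1122--1137.

\item Pardoux E., Peng S., {\it Adapted solution of a backward stochastic
differential equation,} Systems Control Lett. 14 (1990), 55--61.

\item Duffie D., Glynn P., {\it Estimation of continuous-time Markov
processes sampled at random time intervals,} Econometrica 72 (2004),
1773--1808.
\end{enumerate}
}

\end{document}
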